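# The Subdifferentials of the Iterated Biconjugates of a Convex Function at a Point

Claude

*Autonomous unpublished manuscript*

Let $f$ be a lower semicontinuous convex function on a Banach space $X$, finite and continuous at $x$. We ask which sequences of sets occur as the subdifferentials at $x$ of $f,f^{**},f^{****},\dots$ These sets are nonempty, convex, weak\* compact, uniformly bounded, and stable under the canonical operators between the odd duals of $X$. For separable $X$ we prove that these conditions characterize them if and only if all the duals of $X$ are separable. When the dimensions of the subdifferentials are finite, their iterated differences are nonnegative. Every sequence of nonnegative integers with this property comes from an equivalent norm on $\ell_1$.

*2020 Mathematics Subject Classification:* Primary 46B10, 46G05; Secondary 46B03, 46B20, 49N15, 52A07

## 1. Introduction

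Chakrabarty, Shunmugaraj and Zălinescu [4] expressed several continuity properties of the subdifferential of a convex function $f$ through its conjugates $f^{*(n)}$ on the higher duals $X^{*(n)}$. Their conditions compare two consecutive terms of the sequence
$$\partial f(x)\subset\partial f^{**}(x)\subset\partial f^{*(4)}(x)\subset\cdots,$$
where $x$ is a point of continuity of $f$. We call this sequence the *tower* of $f$ at $x$. The purpose of this paper is to determine which sequences of sets are towers, and how their dimensions can grow.

Earlier work concerns mostly the first terms of the tower of a norm, or conditions under which it is constant. The subject goes back to Dixmier [7] and Sullivan [14]. Giles, Gregory and Sims [8] showed that the first term is weak\* dense in the second exactly when the duality mapping is norm-to-weak upper semicontinuous at $x$, in the Hausdorff sense; for convex functions see [1, 4]. Godefroy and Indumathi [9] obtained, by renorming, points which are smooth in $X^{**}$ but not in $X^{*(4)}$, and Godefroy and Rao [10] did the same for $X^{*(4)}$ and $X^{*(6)}$ (see also [12]). Recent results are due to Daptari, Montesinos and Rao [5]. In another direction, Bernardes [2] proved that, when $X^*$ is separable, every weak\* compact convex subset of $X^{**}$ is the intersection of the weak\* closures of a decreasing sequence of bounded convex subsets of $X$; see also [3]. This amounts to prescribing one term of a tower. To our knowledge, the problem of prescribing all the terms at once has not been considered.

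Every tower is stable under the operators obtained from the canonical embeddings by taking adjoints. Theorem 4.1 shows that, if all the duals of $X$ are separable, every uniformly bounded sequence of nonempty weak\* compact convex sets with this stability is a tower. It also shows that this fails in every other separable space. Theorem 4.2 gives the version for conjugate functions. In Section 5 we show that in any Banach space
$$\dim\partial f^{*(2k)}(x)=\sum_{j=0}^k\binom kj a_j,\qquad 0\le a_j\le\dim R^jX,$$
where $RX:=X^{**}/X$ and the $a_j$ are integers or $\infty$. There is no other restriction when all the duals are separable. Assuming only that $X^{*(2m)}$ is separable, we prove that Gâteaux differentiability of $f^{*(2m)}$ at $x$ always passes to the later biconjugates exactly when $R^mX$ is reflexive. In Section 6 we classify, up to affine homeomorphisms, the towers with norm compact terms in arbitrary Banach spaces. All of them come from equivalent norms on $\ell_1$.

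## 2. Notions, notation and preliminary results

Throughout, $X$ is a real Banach space, $U_X$ is its closed unit ball, and $\Gamma(X)$ is the class of proper lower semicontinuous convex functions on $X$. We write $X^{*(n)}$, $f^{*(n)}$ and $T^{*(n)}$ for the $n$-th dual, conjugate and adjoint, and $J_n:X^{*(n)}\to X^{*(n+2)}$ for the canonical embedding. We put $\mathbb N:=\{1,2,\dots\}$, $\mathbb N_0:=\mathbb N\cup\{0\}$ and $[k]:=\{0,\dots,k\}$. The dimension of a nonempty convex set $K$ is that of $\operatorname{span}(K-K)$, counted in $\mathbb N_0\cup\{\infty\}$.

Let
$$Y_k:=X^{*(2k+1)}\qquad(k\in\mathbb N_0).$$
We regard $Y_k$ as a subspace of $Y_{k+1}=Y_k^{**}$. The topology $w^*$ on $Y_k$ is $\sigma(Y_k,X^{*(2k)})$. For a bounded set $S\subset Y_0$, let $S^{[0]}$ be its $w^*$-closure in $Y_0$, and let $S^{[k+1]}$ be the $w^*$-closure of $S^{[k]}$ in $Y_{k+1}$. For subsets of $Y_k$ we write $A_i\xrightarrow{V^+}A$ if every $w^*$-open set containing $A$ contains $A_i$ for all large $i$.

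Let $f\in\Gamma(X)$ be continuous at $x\in\operatorname{dom}f$. Its *tower* at $x$ is the sequence of sets $\partial f^{*(2k)}(x)\subset Y_k$, $k\in\mathbb N_0$. For $\varepsilon>0$, the set
$$\partial_\varepsilon f(x):=\{y\in X^*\mid \langle u-x,y\rangle\le f(u)-f(x)+\varepsilon\ \ \forall u\in X\}$$
is nonempty, convex and $w^*$-compact. By [4, Lem. 4.1 and Prop. 4.2],
$$\partial_\varepsilon f^{*(2k)}(x)=(\partial_\varepsilon f(x))^{[k]},\qquad\text{whence}\qquad\partial f^{*(2k)}(x)=\bigcap_{\varepsilon>0}(\partial_\varepsilon f(x))^{[k]}.\tag{1}$$
Each $f^{*(2k)}$ is continuous at $x$ [4, Lem. 4.3], so it is Gâteaux differentiable at $x$ exactly when its subdifferential there is a singleton. If $f$ is an equivalent norm and $f(x)=1$, the tower consists of the faces exposed by $x$ in the corresponding unit balls of the spaces $Y_k$.

Consider the operators
$$d^i:=J_{2i-1}^{*(2k-2i)}:Y_{k-1}\to Y_k\quad(1\le i\le k),\qquad s^i:=J_{2i}^{*(2k-2i+1)}:Y_{k+1}\to Y_k\quad(0\le i\le k).$$
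For $i=k$ they are the inclusion and the usual projection. The others are obtained from these by taking second adjoints repeatedly. Each $d^i$ is an isometry and each $s^i$ is $w^*$-continuous. One has
$$\begin{gathered}d^jd^i=d^id^{j-1}\ \ (i<j),\qquad s^js^i=s^is^{j+1}\ \ (i\le j),\\ s^jd^i=\begin{cases}d^is^{j-1}&\text{if }i<j,\\ I&\text{if }i\in\{j,j+1\},\\ d^{i-1}s^j&\text{if }i>j+1.\end{cases}\end{gathered}\tag{2}$$
Indeed, each of these is an iterated adjoint of an identity of the form $T^{**}J=JT$ or $J_n^*J_{n+1}=I$. They are the cosimplicial identities without $d^0$, and the construction is the standard one for a monad (see [15, Ch. 8]).

Let $\Delta_0(m,k)$ be the set of nondecreasing maps $\theta:[m]\to[k]$ with $\theta(0)=0$. Associate $d^i$ with the injection omitting $i$, and $s^i$ with the surjection taking the value $i$ twice. By (2), every product of these operators can be put in the usual normal form, which depends only on the corresponding composite map. So each $\theta\in\Delta_0(m,k)$ defines an operator $T_\theta:Y_m\to Y_k$, and $T_{\theta\theta'}=T_\theta T_{\theta'}$. We call these operators *canonical*. Put
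$$E_0:=Y_0,\qquad E_m:=\{v\in Y_m\mid s^iv=0\text{ for }0\le i<m\}\quad(m\ge1).$$
We shall use the following three properties.

* **(C1)** There are finitely many canonical operators from $Y_m$ to $Y_k$, and their norms are at most $1$.
* **(C2)** Every canonical operator $T:Y_{m-1}\to Y_k$ has a $w^*$-continuous canonical extension, namely $\widehat T:=s^kT^{**}:Y_m\to Y_k$.
* **(C3)** For $\theta\in\Delta_0(m,k)$ one has $T_\theta=T'T''$, where $T'$ is a product of operators $d^i$ and $T''$ is a product of operators $s^i$ (either may be empty). If $\theta$ is not injective, the second product is not empty, and so $T_\theta$ vanishes on $E_m$.

**Definition 2.1.** A sequence of sets $K_k\subset Y_k$ is *invariant* if $T(K_m)\subset K_k$ for every canonical operator $T:Y_m\to Y_k$. It is *coherent* if, in addition, the sets $K_k$ are nonempty, convex, $w^*$-compact and uniformly bounded.

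**Proposition 2.2.** *Let $f\in\Gamma(X)$ be continuous at $x\in\operatorname{dom}f$. Then the tower of $f$ at $x$ is coherent.*

*Proof.* By (1) and compactness, it suffices to show that $(C^{[k]})_k$ is invariant for $C:=\partial_\varepsilon f(x)$. The inclusion maps $C^{[k]}$ into $C^{[k+1]}$. The projection $s^k:Y_{k+1}\to Y_k$ is $w^*$-continuous, so it maps $C^{[k+1]}$ into $C^{[k]}$. Finally, if an operator $T$ maps $C^{[m]}$ into $C^{[k]}$, then $T^{**}$ maps $C^{[m+1]}$ into $C^{[k+1]}$. This covers all the $d^i$ and $s^i$. □

Following Davis, Johnson and Lindenstrauss [6], put $R^0X:=X$ and $R^{j+1}X:=(R^jX)^{**}/R^jX$.

**Lemma 2.3.** *For every $j\in\mathbb N_0$ there is a surjective operator $q_j:X^{*(2j)}\to R^jX$ such that $E_j=q_j^*((R^jX)^*)$. In particular, $\dim E_j=\dim R^jX$.*

*Proof.* Take $q_0:=I$. For $0\le i<j$, the operator $s^i:Y_j\to Y_{j-1}$ is the adjoint of $J_{2i}^{*(2j-2i-2)}$. Hence $E_j=(\operatorname{Im}\Sigma_j)^\perp$, where
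$$\Sigma_j:(X^{*(2j-2)})^j\to X^{*(2j)},\qquad\Sigma_j(u_0,\dots,u_{j-1}):=\sum_{i<j}J_{2i}^{*(2j-2i-2)}u_i.$$
It is enough to find $q_j$ with kernel $\operatorname{Im}\Sigma_j$. For $j=1$ take the quotient map. Suppose that $q_j$ has been found. Taking adjoints preserves exact sequences of Banach spaces, so $q_j^{**}$ is onto and has kernel $\operatorname{Im}\Sigma_j^{**}$. Let $q_{j+1}$ be $q_j^{**}$ followed by the quotient map onto $R^{j+1}X$. Its kernel is $\operatorname{Im}\Sigma_j^{**}+\operatorname{Im}J_{2j}=\operatorname{Im}\Sigma_{j+1}$. □

The next lemma is the dimension count of the Dold–Kan decomposition [15, §8.4]. We give the proof because $d^0$ is not available.

**Lemma 2.4.** *If $(V_k)$ is an invariant sequence of linear subspaces, then*
$$\dim V_k=\sum_{j=0}^k\binom kj\dim(V_j\cap E_j)\qquad\forall k\in\mathbb N_0.$$

*Proof.* For $0\le p\le k$ put $V_{k,p}:=\{v\in V_k\mid s^iv=0\text{ for }i<p\}$. Let $p<k$. For $i<p$, (2) gives $s^is^p=s^{p-1}s^i$ and $s^id^{p+1}=d^ps^i$. So $s^p$ maps $V_{k,p}$ into $V_{k-1,p}$, with right inverse $d^{p+1}$ and kernel $V_{k,p+1}$. Therefore
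$$\dim V_{k,p}=\dim V_{k,p+1}+\dim V_{k-1,p}.$$
Induction on $k-p$ yields $\dim V_{k,p}=\sum_{j=p}^k\binom{k-p}{j-p}\dim V_{j,j}$. Take $p=0$. □

**Lemma 2.5.** *Let $A$ be a $w^*$-closed subspace of $E_m$. There is an invariant sequence $(V_k)$ of $w^*$-closed subspaces with $V_m=A$ and $V_k=\{0\}$ for $k<m$.*

*Proof.* Put $V_k:=\bigcap\{T_\theta^{-1}(A)\mid\theta\in\Delta_0(k,m)\}$. This sequence is invariant. The identity is the only injective element of $\Delta_0(m,m)$, so $V_m=A$ by (C3).

Write $T_\theta=T'T''$ as in (C3). If the product $T'$ is empty, then $T_\theta^{-1}(A)$ is $w^*$-closed. Otherwise the range of $T_\theta$ lies in that of some $d^i$, which meets $E_m$ only at $0$ because $s^{i-1}d^i=I$. Then $T_\theta^{-1}(A)=\ker T''$, which is again $w^*$-closed. For $k<m$, taking for $T_\theta$ the inclusion gives $V_k=\{0\}$. □

## 3. Auxiliary results

We first reduce the construction of functions to that of decreasing sequences of sets. For $C\subset X^*$ put $\sigma_C(u):=\sup\{\langle u,y\rangle\mid y\in C\}$.

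**Lemma 3.1.** *Let $(C_n)_{n\in\mathbb N}$ be a decreasing sequence of nonempty bounded convex subsets of $X^*$, and put $K_k:=\bigcap_nC_n^{[k]}$.*

*(a) The function $f:=\sup_n(\sigma_{C_n}-1/n)$ is convex and Lipschitz, and its tower at $0$ is $(K_k)$.*

*(b) There is an equivalent norm $p$ on $X\times\mathbb R$ with $p(0,1)=1$ whose tower at $(0,1)$ is $(K_k\times\{1\})$.*

*Proof.* Let $g$ be a continuous convex function on a Banach space, $z$ a point, and $(B_n)$ a decreasing sequence of nonempty bounded convex subsets of the dual. Denote all dual unit balls by $U$. Suppose that for every $n$ there is $\rho_n>0$ such that
$$B_n\subset\partial_{1/n}g(z)+\tfrac1nU,\qquad g(z+h)\le g(z)+\sigma_{B_n}(h)\quad\text{for }\|h\|\le\rho_n.\tag{3}$$
We claim that $\partial g^{*(2k)}(z)=\bigcap_nB_n^{[k]}$. By separation, the second condition gives $\partial_\varepsilon g(z)\subset B_n^{[0]}+(\varepsilon/\rho_n)U$. Since $(B+\delta U)^{[k]}\subset B^{[k]}+\delta U$ for every bounded set $B$, (1) yields
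$$\partial g^{*(2k)}(z)\subset B_n^{[k]}+(\varepsilon/\rho_n)U,\qquad B_n^{[k]}\subset\partial_{1/n}g^{*(2k)}(z)+\tfrac1nU.$$
Letting $\varepsilon\to0$ in the first inclusion gives one half of the claim. The second inclusion shows that $\bigcap_nB_n^{[k]}$ lies in the closed set $\partial_\varepsilon g^{*(2k)}(z)$ for every $\varepsilon>0$, which gives the other half.

(a) Take $\kappa>0$ with $C_1\subset\kappa U_{X^*}$. Then $f$ is $\kappa$-Lipschitz, $f(0)=0$ and $C_n\subset\partial_{1/n}f(0)$. Let $\|u\|\le1/(2\kappa n)$. For $l<n$ we have
$$\sigma_{C_l}(u)-1/l\le\kappa\|u\|-1/n\le-\kappa\|u\|\le\sigma_{C_n}(u),$$
while $\sigma_{C_l}\le\sigma_{C_n}$ for $l\ge n$. Thus $f(u)\le\sigma_{C_n}(u)$, and (3) holds with $B_n=C_n$.

(b) Give $X\times\mathbb R$ the sum norm, and define the equivalent norm
$$p(u,t):=\max\Big\{\|u\|,\ \sup_n\sup_{y\in C_n}\big|\langle u,y\rangle+(1-\tfrac1n)t\big|\Big\}.$$
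Then $p(0,1)=1$ and $C_n\times\{1-\frac1n\}\subset\partial_{1/n}p(0,1)$. Near $(0,1)$ one has $p(u,t)=t+tf(u/t)$, which is at most $t+\sigma_{C_n}(u)$ when $\|u/t\|\le1/(2\kappa n)$. So (3) holds with $B_n=C_n\times\{1\}$. □

**Lemma 3.2.** *Let $N\in\mathbb N_0$, and let $K_0\subset\dots\subset K_N$, with $K_k$ a nonempty $w^*$-compact subset of $Y_k$. Let $(S_i)$ be a uniformly bounded sequence of nonempty subsets of $Y_0$ such that $S_i^{[k]}\xrightarrow{V^+}K_k$ for $k\le N$. Put $P_n:=\bigcup_{i\ge n}S_i$.*

*(a) For $k\le N$ one has $P_n^{[k]}\subset K_k\cup\bigcup_{i\ge n}S_i^{[k]}$.*

*(b) Suppose also that the sets $K_k$ are convex, and that $K_k$ and $S_i^{[k]}$ are norm separable for $k<N$. Then $\bigcap_n(\operatorname{conv}P_n)^{[k]}\subset K_k$ for $k\le N$.*

*Proof.* (a) The set on the right is $w^*$-compact. Indeed, finitely many members of any open cover suffice for $K_k$, and they cover all but finitely many of the compact sets $S_i^{[k]}$. The set on the right also contains $P_n$ and increases with $k$. The inclusion follows by induction on $k$.

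(b) We use the known fact that $\overline{\operatorname{conv}}^{w^*}P=\overline{\operatorname{conv}}^{\|\cdot\|}P$ when $P$ is $w^*$-compact and norm separable. To see it, represent a point of the first set as the barycenter of a Radon probability on $P$. Norm open subsets of $P$ are countable unions of traces of closed balls, hence $w^*$-Borel. So the identity of $P$ is Bochner integrable, and the barycenter lies in the second set.

By (a), this fact applies to $P_n^{[k]}$ for $k<N$. Induction on $k$ then gives
$$(\operatorname{conv}P_n)^{[k]}\subset\overline{\operatorname{conv}}^{w^*}P_n^{[k]}\qquad(k\le N).$$
If $y\in Y_k\setminus K_k$, some $w^*$-open half-space contains $K_k$ and does not have $y$ in its closure. By (a) it contains $P_n^{[k]}$ for large $n$, and so $y\notin(\operatorname{conv}P_n)^{[k]}$. □

Whenever $X^{*(2k)}$ is separable, we fix a norm $|\cdot|_k$ on $Y_k$ which induces $w^*$ on bounded sets. For $A\subset Y_k$, let $A^\varepsilon$ be the set of points at $|\cdot|_k$-distance less than $\varepsilon$ from $A$. For $v\in Y_m$ consider the finite sets
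$$O_k(v):=\{Tv\mid T:Y_m\to Y_k\text{ canonical}\},$$
which increase with $k$. The proof of Proposition 2.2 shows that $v\in S^{[m]}$ forces $O_k(v)\subset S^{[k]}$. The next lemma, which is the main step, says that under a separability assumption essentially nothing else is forced.

**Lemma 3.3.** *Assume that $X^{*(2N)}$ is separable. Let $0\le m\le N$, $v\in Y_m$ and $\varepsilon>0$. Then there is a set $S\subset\|v\|U_{Y_0}$ such that*
$$v\in S^{[m]}\qquad\text{and}\qquad S^{[k]}\subset O_k(v)^\varepsilon\quad\text{for }0\le k\le N.$$

*Proof.* We use induction on $m$. For $m=0$ take $S:=\{v\}$.

Let $m\ge1$. By Goldstine's theorem and metrizability, there is a sequence $(v_i)\subset\|v\|U_{Y_{m-1}}$ which $w^*$-converges to $v$ in $Y_m$. If $T:Y_{m-1}\to Y_k$ is canonical, then (C2) gives
$$Tv_i=\widehat Tv_i\xrightarrow{w^*}\widehat Tv\in O_k(v).$$
By (C1), after passing to a subsequence we have $O_k(v_i)\subset O_k(v)^{\varepsilon/(2i)}$ for all $i$ and all $k\le N$. The induction hypothesis gives sets $S_i\subset\|v\|U_{Y_0}$ with
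$$v_i\in S_i^{[m-1]},\qquad S_i^{[k]}\subset O_k(v_i)^{\varepsilon/(2i)}\subset O_k(v)^{\varepsilon/i}\quad(k\le N).$$
In particular $S_i^{[k]}\xrightarrow{V^+}O_k(v)$. Put $S:=\bigcup_iS_i$. Lemma 3.2(a), with $K_k=O_k(v)$, shows that $S^{[k]}\subset O_k(v)^\varepsilon$ for $k\le N$. All the $v_i$ belong to $S^{[m-1]}$, and so $v\in S^{[m]}$. □

For the converse part of the main theorem we need a result of Stegall [13]: *if $W$ is a separable Banach space with nonseparable dual, then $W^*\times W^{**}$ contains a biorthogonal system of cardinality $\mathfrak c:=2^{\aleph_0}$.*

**Lemma 3.4.** *(a) If all the spaces $R^jX$ are separable, then all the duals of $X$ are separable.*

*(b) If $X$ is separable and some dual of $X$ is not, then some $E_m$ has at least $2^{\mathfrak c}$ $w^*$-closed subspaces.*

*Proof.* (a) The sequence $0\to X\to X^{**}\to RX\to0$ remains exact after taking $2k$ adjoints. So $X^{*(2k+2)}$ is separable if $X^{*(2k)}$ and $(RX)^{*(2k)}$ are. Induction on $k$, for all spaces satisfying the hypothesis at once, shows that the even duals are separable. Hence so are the odd ones.

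(b) By (a), there is $m\ge1$ such that $W:=R^{m-1}X$ is separable and $W^{**}$ is not. There is then a biorthogonal system $(u_\gamma,\varphi_\gamma)$ of cardinality $\mathfrak c$ in $W^{**}\times W^{***}$. If $W^*$ is separable, this is Stegall's theorem for $W^*$. Otherwise, apply the theorem to $W$ and exchange the two families. Since $\mathfrak c$ has uncountable cofinality, we may assume that $(\varphi_\gamma)$ is bounded.

The restrictions $\varphi_\gamma|_W$ lie in a ball of $W^*$, whose weak\* topology has a countable base. Hence, for all $\gamma$ outside a countable set, there are distinct indices $\beta_n$ with $\varphi_{\beta_n}|_W\to\varphi_\gamma|_W$ weak\*. Let $\chi_\gamma$ be a weak\* cluster point of $(\varphi_{\beta_n})$ in $W^{***}$. It vanishes at every $u_\alpha$ and agrees with $\varphi_\gamma$ on $W$.

Thus the functionals $\varphi_\gamma-\chi_\gamma$ belong to $W^\perp=(R^mX)^*$ and are biorthogonal to the classes of the $u_\gamma$. Different subfamilies of them have different weak\* closed spans. Now apply Lemma 2.3. □

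## 4. The towers of a convex function and of its conjugate

**Theorem 4.1.** *Let $X$ be a separable Banach space. The following assertions are equivalent:*

*(i) all the duals of $X$ are separable;*

*(ii) every coherent sequence is the tower at $0$ of a Lipschitz convex function on $X$;*

*(iii) every coherent sequence is the tower of some $f\in\Gamma(X)$ at some point of continuity $x\in\operatorname{dom}f$;*

*(iv) for every coherent sequence $(K_k)$, the sequence $(K_k\times\{1\})$ is the tower at $(0,1)$ of an equivalent norm on $X\times\mathbb R$.*

*Proof.* (i) ⇒ (ii) and (iv). Let $(K_k)$ be coherent. Choose pairs $(m_i,v_i)$ with $v_i\in K_{m_i}$ such that, for all $k$ and $n$, the set $\{v_i\mid i\ge n,\ m_i=k\}$ is dense in $K_k$. By invariance, $O_k(v_i)\subset K_k$ for all $i$ and $k$. Lemma 3.3, with $N=\max\{i,m_i\}$ and $\varepsilon=1/i$, gives uniformly bounded sets $S_i\subset Y_0$ such that
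$$v_i\in S_i^{[m_i]},\qquad S_i^{[k]}\subset(K_k)^{1/i}\quad\text{for }k\le i.$$
Put $C_n:=\operatorname{conv}\bigcup_{i\ge n}S_i$. The first relation shows that $K_k\subset C_n^{[k]}$ for all $k$ and $n$. The second shows that $S_i^{[k]}\xrightarrow{V^+}K_k$ for every $k$. By Lemma 3.2(b), $\bigcap_nC_n^{[k]}=K_k$, and Lemma 3.1 gives the function and the norm.

(ii) ⇒ (iii) is clear.

(iii) or (iv) ⇒ (i). Suppose that (i) fails, and take $m$ as in Lemma 3.4(b). For each $w^*$-closed subspace $A$ of $E_m$, take $(V_k)$ from Lemma 2.5. The sequence $(V_k\cap U_{Y_k})$ is coherent and determines $A$. So there are at least $2^{\mathfrak c}$ coherent sequences. On the other hand, a separable metric space has at most $\mathfrak c$ closed subsets. Considering epigraphs, we see that there are at most $\mathfrak c$ pairs $(f,x)$ and at most $\mathfrak c$ equivalent norms on $X\times\mathbb R$. Hence (iii) and (iv) fail. □

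Suppose now that $X=Z^*$ for a Banach space $Z$. Put $Y_{-1}:=Z$, and let $J_{-1}:Z\to Y_0$ be the canonical embedding. For each $k\ge0$ there is then one more operator,
$$d^0:=J_{-1}^{*(2k)}:Y_{k-1}\to Y_k.$$

**Theorem 4.2.** *Let $Z$ be a Banach space all of whose duals are separable, let $X=Z^*$, and let $K_k\subset Y_k$ for $k\in\mathbb N_0$. The following assertions are equivalent:*

*(i) there are $g\in\Gamma(Z)$ and $z^*\in\operatorname{int}(\operatorname{dom}g^*)$ such that $K_k=\partial g^{*(2k+1)}(z^*)$ for all $k$;*

*(ii) $(K_k)$ is coherent and $d^0(K_{k-1})\subset K_k$ for all $k\ge1$.*

*Proof.* (i) ⇒ (ii). Coherence follows from Proposition 2.2. Put $C:=Z\cap\partial_\varepsilon g^*(z^*)$. By [4, Prop. 4.2], $C^{[0]}=\partial_\varepsilon g^*(z^*)$. Starting from $J_{-1}(C)\subset C^{[0]}$ and taking second adjoints, we get $d^0(C^{[k-1]})\subset C^{[k]}$ for $k\ge1$. Now use (1).

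(ii) ⇒ (i). The identities (2) remain valid, for the same reason, when $d^0$ is included. Enlarge the class of canonical operators accordingly. They are now indexed by all nondecreasing maps $[m]\to[k]$, with $[-1]:=\emptyset$. Property (C1) still holds, and so does (C2) for $m,k\ge0$.

With the corresponding larger sets $O_k(v)$, the induction in Lemma 3.3 can start at $m=-1$, again with $S=\{v\}$. It then produces subsets of $Z$. By (ii), we still have $O_k(v)\subset K_k$ for $v\in K_m$. So the proof of Theorem 4.1 gives sets $C_n\subset Z$. The function $f$ of Lemma 3.1(a) is then weak\* lower semicontinuous on $Z^*$, that is, $f=g^*$ for some $g\in\Gamma(Z)$. □

The representation of the single set $K_0$ by a decreasing sequence of convex subsets of $Z$ is Bernardes' theorem [2], for which the separability of $Z^*$ is enough.

**Example 4.3.** Lindenstrauss [11] proved that every separable Banach space is isomorphic to $RW$ for some separable $W$. Starting from $W_0:=\ell_2$, choose separable spaces $W_j$ with $RW_{j+1}$ isomorphic to $W_j$. By Lemma 3.4(a), all their duals are separable. Their $\ell_2$-sum $X$ therefore satisfies the conditions of Theorem 4.1. Moreover $\dim R^jX=\infty$ for every $j$, since $W_j$ is complemented in $X$.

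## 5. Dimensions of the subdifferentials and Gâteaux differentiability

**Theorem 5.1.** *Let $X$ be a Banach space and $(n_k)_{k\ge0}\subset\mathbb N_0\cup\{\infty\}$. Consider the following assertions:*

*(i) there is $f\in\Gamma(X)$, continuous at some $x\in\operatorname{dom}f$, such that $\dim\partial f^{*(2k)}(x)=n_k$ for all $k$;*

*(ii) there are $a_j\in\mathbb N_0\cup\{\infty\}$ with $a_j\le\dim R^jX$ such that*
$$n_k=\sum_{j=0}^k\binom kja_j\qquad\forall k\in\mathbb N_0.\tag{4}$$

*Then (i) ⇒ (ii). If all the duals of $X$ are separable, then (i) ⇔ (ii).*

*Proof.* (i) ⇒ (ii). By Proposition 2.2, the spaces $V_k:=\operatorname{span}\big(\partial f^{*(2k)}(x)-\partial f^{*(2k)}(x)\big)$ form an invariant sequence. Take $a_j:=\dim(V_j\cap E_j)$ and use Lemmas 2.3 and 2.4.

(ii) ⇒ (i). Let $m$ be the first index with $a_m=\infty$, and put $m:=\infty$ if there is none. For $j<m$ choose a subspace $A_j\subset E_j$ of dimension $a_j$. Put
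$$V_k:=\sum_{j<m}\ \sum_{\theta\in\Delta_0(j,k)}T_\theta(A_j).$$
This sequence is invariant. By (C3) only injective maps $\theta$ contribute, and $\Delta_0(j,k)$ contains $\binom kj$ of them. So each $V_k$ is finite dimensional, and $\dim V_k\le n_k$ for $k<m$. Since $A_j\subset V_j\cap E_j$, Lemma 2.4 gives equality.

If $m<\infty$, add to $(V_k)$ the sequence given by Lemma 2.5 for $A=E_m$. In both cases we obtain an invariant sequence of $w^*$-closed subspaces of dimensions $n_k$. Their unit balls form a coherent sequence, and Theorem 4.1 applies. □

**Corollary 5.2.** *Let $X$ be a Banach space and let $f\in\Gamma(X)$ be continuous at $x\in\operatorname{dom}f$. Put $n_k:=\dim\partial f^{*(2k)}(x)$.*

*(a) If $m$ is the first index for which $f^{*(2m)}$ is not Gâteaux differentiable at $x$, then $n_k\ge\binom kmn_m$ for all $k\ge m$.*

*(b) If $R^mX$ is reflexive and $n_m<\infty$, then $n_k$ is a polynomial in $k$ of degree at most $m$.*

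*Proof.* Use (4). In (a) one has $a_j=0$ for $j<m$ and $a_m=n_m$. In (b) the numbers $a_0,\dots,a_m$ are finite and $a_j=0$ for $j>m$. □

For finite dimensional subdifferentials, [4, Cor. 5.15] amounts to saying that $n_2=n_1$ implies $n_1=n_0$. Formula (4) sharpens this to $n_2-n_1\ge n_1-n_0$.

For Gâteaux differentiability alone, only finitely many duals have to be separable.

**Theorem 5.3.** *Let $X$ be a Banach space and $m\in\mathbb N_0$. Consider the following assertions:*

*(i) $R^mX$ is reflexive;*

*(ii) if $f\in\Gamma(X)$ is continuous at $x\in\operatorname{dom}f$ and $f^{*(2m)}$ is Gâteaux differentiable at $x$, then so is $f^{*(2k)}$ for every $k$;*

*(iii) for every equivalent norm on $X$, each unit vector of $X$ which is a smooth point of $X^{*(2m)}$ is a smooth point of $X^{*(2m+2)}$.*

*Then (i) ⇒ (ii) ⇒ (iii). If $X^{*(2m)}$ is separable, the three assertions are equivalent.*

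*Proof.* (i) ⇒ (ii). In (4), $n_m=0$ gives $a_j=0$ for $j\le m$, and (i) gives $a_j=0$ for $j>m$.

(ii) ⇒ (iii) is clear.

(iii) ⇒ (i). Suppose that $X^{*(2m)}$ is separable and $R^{m+1}X\ne\{0\}$. Identify $X$ with $H\times\mathbb R$, where $H$ is a closed hyperplane. Then $H$ has the same two properties. In the rest of the proof, $Y_k$ and $E_k$ refer to $H$.

By Lemma 2.3, there are a unit vector $v\in E_{m+1}$ and $u\in H^{*(2m+2)}$ with $\langle u,v\rangle>1$. If $k\le m$ and $T:Y_m\to Y_k$ is canonical, then $\widehat Tv=0$ by (C3). So Goldstine's theorem, (C1) and (C2) give $v_i\in U_{Y_m}$ with
$$\langle u,v_i\rangle>1,\qquad O_k(v_i)\subset\{0\}^{1/i}\quad(k\le m).$$
By Lemma 3.3, there are $S_i\subset U_{Y_0}$ with $v_i\in S_i^{[m]}$ and $S_i^{[k]}\subset\{0\}^{2/i}$ for $k\le m$. Put $C_n:=\operatorname{conv}\bigcup_{i\ge n}S_i$.

The spaces $Y_k$ with $k<m$ are separable, so Lemma 3.2(b) gives $\bigcap_nC_n^{[m]}=\{0\}$. The set $\bigcap_nC_n^{[m+1]}$ contains $0$. It also contains every $w^*$-cluster point of $(v_i)$ in $Y_{m+1}$, and $u$ is at least $1$ at such a point. The norm given by Lemma 3.1(b) therefore contradicts (iii). □

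For $m=1$, the implication (iii) ⇒ (i) is due to Godefroy and Indumathi [9, Prop. 4.1]; see also [5, Th. 7.3]. For $m=1$ and norms, the implication (i) ⇒ (ii) follows from [5, Prop. 5.3].

## 6. Faces of the dual unit balls for equivalent norms on $\ell_1$

We now allow the space to vary. A *diagram* consists of nonempty metrizable compact convex sets $Q_k$ ($k\in\mathbb N_0$) in separated locally convex spaces, together with continuous affine maps $Q_\theta:Q_m\to Q_k$ for $\theta\in\Delta_0(m,k)$, such that $Q_{\mathrm{id}}=\mathrm{id}$ and $Q_{\theta\theta'}=Q_\theta Q_{\theta'}$.

By Proposition 2.2, every tower with norm compact terms, in any Banach space, is a diagram. The next result is the converse.

**Theorem 6.1.** *For every diagram $(Q_k)$ there are an equivalent norm $p$ on $\ell_1$, a point $x$ with $p(x)=1$, and affine homeomorphisms $\iota_k$ from $Q_k$ onto $\partial p^{*(2k)}(x)$, taken with the norm topology, such that $T_\theta\iota_m=\iota_kQ_\theta$ for all $\theta\in\Delta_0(m,k)$.*

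*Proof.* Lemma 3.3 is not available here, so we construct the sets $S_i$ explicitly. By metrizability, there are integers $k_r\ge0$ and continuous affine functions $h_r:Q_{k_r}\to[-1/r,1/r]$, $r\in\mathbb N$, such that $\{h_r\mid k_r=k\}$ separates the points of $Q_k$ for each $k$.

*Step 1. The space.* Consider the ordered sets
$$L_k:=\{0<1<\dots<k<\dots<t_3<t_2<t_1\}.$$
Each $L_k$ is compact in its order topology, in which $t_n\to k$. As an ordered set, $L_k$ is contained in $L_{k+1}$. Call a map *admissible* if it is nondecreasing and sends $0$ to $0$.

Let $\Omega_k$ be the set of pairs $(r,\omega)$, where $r\in\mathbb N$ and $\omega:L_k\to[k_r]$ is admissible. Give it the discrete topology in $r$ and pointwise convergence in $\omega$. It is a topological sum of countable compact spaces, and so $C_0(\Omega_k)^{**}=\ell_\infty(\Omega_k)$.

Let $D_k\subset\Omega_k$ consist of the pairs with $\omega$ continuous, that is, with $\omega(t_n)=\omega(k)$ for large $n$. It is dense in $\Omega_k$. For every admissible $\omega$ the sequence $(\omega(t_n))$ is eventually constant. Hence restriction to $L_k$ is a bijection of $D_{k+1}$ onto $\Omega_k$, and we use it to identify $\ell_\infty(D_{k+1})$ with $C_0(\Omega_k)^{**}$.

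Put $X:=\ell_1(D_0)$, so that $Y_0=\ell_\infty(D_0)$. Define linear isometries $\Phi_k:C_0(\Omega_k)\to Y_k$ by
$$\Phi_0y:=y|_{D_0},\qquad\Phi_{k+1}y:=\Phi_k^{**}(y|_{D_{k+1}}).$$
By construction they have the following properties.

* **(A)** On bounded sets, $\Phi_k$ is continuous from pointwise convergence on $D_k$ to $w^*$.
* **(B)** If $y\in C_0(\Omega_k)$ and $\tilde y(r,\omega):=y(r,\omega|_{L_k})$ for $(r,\omega)\in\Omega_{k+1}$, then $\Phi_{k+1}\tilde y=\Phi_ky$.

*Step 2. The embeddings.* Let $v\in Q_j$ and let $\alpha:[j]\to L_k$ be admissible. The function $(r,\omega)\mapsto h_r(Q_{\omega\alpha}v)$ is locally constant and bounded by $1/r$, so it belongs to $C_0(\Omega_k)$. Denote its image under $\Phi_k$ by $e(v,\alpha)\in U_{Y_k}$. By (B), this element does not change if $\alpha$ is regarded as a map into $L_{k+1}$. Also $e(Q_\theta v,\alpha)=e(v,\alpha\theta)$ whenever this makes sense.

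For $(r,\omega)\in D_k$ the map $\alpha\mapsto\omega\alpha$ is locally constant. So (A) gives:

* **(C)** The map $(v,\alpha)\mapsto e(v,\alpha)$ is continuous into $(Y_k,w^*)$, the admissible maps $\alpha$ being viewed as a closed subset of $L_k^{j+1}$.

Let $\iota_k(v):=e(v,\alpha)$, where $v\in Q_k$ and $\alpha$ is the inclusion of $[k]$ in $L_k$. The map $\iota_k$ is affine, and
$$\|\iota_k(v)-\iota_k(v')\|=\sup_r\ \max_{\theta\in\Delta_0(k,k_r)}|h_r(Q_\theta v)-h_r(Q_\theta v')|.$$
By the choice of the $h_r$, it is injective and norm continuous. So it is a homeomorphism onto the norm compact convex set $K_k:=\iota_k(Q_k)$.

*Step 3. The canonical operators.* Extend each $\theta\in\Delta_0(m,k)$ to $\bar\theta:L_m\to L_k$ by $\bar\theta(t_n):=t_n$. We claim that
$$T_\theta\,e(v,\alpha)=e(v,\bar\theta\alpha)\qquad\text{for admissible }\alpha:[j]\to L_m.\tag{5}$$
For the inclusion $Y_m\to Y_{m+1}$ this is (B).

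Given an admissible $\alpha:[j]\to L_{m+1}$, let $\alpha_n$ be obtained by replacing the value $m+1$ with $t_n$. For large $n$ it is an admissible map into $L_m$, and by (C)
$$e(v,\alpha_n)\xrightarrow{w^*}e(v,\alpha)\quad\text{in }Y_{m+1}.\tag{6}$$
Again by (C), the $w^*$-limit of the same sequence in $Y_m$ is $e(v,\alpha')$, where $\alpha'$ is obtained by replacing $m+1$ with $m$. This proves (5) for the $w^*$-continuous projection $s^m:Y_{m+1}\to Y_m$.

Next suppose that (5) holds for $\theta\in\Delta_0(m,k)$. One has $T_\theta^{**}=T_\tau$, where $\tau$ extends $\theta$ by $\tau(m+1):=k+1$. By (6) and (C), taking the limit in $Y_{k+1}$,
$$T_\tau\,e(v,\alpha)=w^*\text{-}\lim_ne(v,\bar\theta\alpha_n)=e(v,\bar\tau\alpha).$$
Thus (5) holds for all $d^i$ and $s^i$, and hence in general. In particular $T_\theta\iota_m=\iota_kQ_\theta$, and $K_k\subset K_{k+1}$.

*Step 4. The sets $S_i$.* For $i\in\mathbb N$ put
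$$S_{i,k}:=\{e(v,\alpha)\mid v\in Q_i,\ \alpha:[i]\to L_k\setminus\{t_1,\dots,t_i\}\text{ admissible}\},\qquad S_i:=S_{i,0}.$$
By (C) the set $S_{i,k}$ is $w^*$-compact in $Y_k$, and by (6) it is $w^*$-dense in $S_{i,k+1}$. Hence $S_i^{[k]}=S_{i,k}$. This set is norm separable, because there are countably many maps $\alpha$ and each $e(\cdot,\alpha)$ is norm continuous, as in Step 2.

For $i\ge k$, choose $\theta\in\Delta_0(k,i)$ and $\tau\in\Delta_0(i,k)$ with $\tau\theta=\mathrm{id}$. Then $\iota_k(v)=e(Q_\theta v,\tau)$ for $v\in Q_k$, and so
$$K_k\subset S_i^{[k]}\qquad(i\ge k).\tag{7}$$

Let $\pi:L_k\to[k]$ fix $[k]$ and send every $t_n$ to $k$. Take any elements $e(v_i,\alpha_i)\in S_{i,k}$. For each $(r,\omega)\in D_k$ we have $\omega\alpha_i=\omega\pi\alpha_i$ for large $i$. By (A),
$$e(v_i,\alpha_i)-\iota_k(Q_{\pi\alpha_i}v_i)\xrightarrow{w^*}0.$$
Since $K_k$ is compact, it follows that $S_i^{[k]}\xrightarrow{V^+}K_k$.

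Put $C_n:=\operatorname{conv}\bigcup_{i\ge n}S_i$. By (7) and Lemma 3.2(b), $\bigcap_nC_n^{[k]}=K_k$ for all $k$. Lemma 3.1(b) gives an equivalent norm on $X\times\mathbb R\cong\ell_1$ whose tower at $(0,1)$ is $(K_k\times\{1\})$. The canonical operators for $X\times\mathbb R$ leave the last coordinate unchanged, so the maps $v\mapsto(\iota_k(v),1)$ have the required properties. □

For example, the probability measures on $[k]$, with image measures as the maps, form a diagram of $k$-dimensional simplices. The signed measures $\mu$ on $[k]$ of total mass $1$ with $0\le\mu(\{i,\dots,k\})\le1$ for $1\le i\le k$ form a diagram of $k$-dimensional cubes. Both sequences therefore occur as towers.

On the other hand, no tower begins with a point $K_0$, a nondegenerate segment $K_1$ and a disc $K_2$. Each endpoint of $K_1$ would have only one preimage under $s^1:K_2\to K_1$, so the right inverses $d^1$ and $d^2$ of $s^1$ would agree on $K_1$. By (2), every $v\in K_1$ would then satisfy $v=s^0d^1v=s^0d^2v=d^1s^0v\in K_0$, which is impossible. The idea of comparing these two embeddings is Dixmier's [7].

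**Corollary 6.2.** *Let $(n_k)_{k\ge0}\subset\mathbb N_0$. The following assertions are equivalent:*

*(i) there are a Banach space $X$ and $f\in\Gamma(X)$, continuous at some $x\in\operatorname{dom}f$, such that $\dim\partial f^{*(2k)}(x)=n_k$ for all $k$;*

*(ii) the same holds with $X=\ell_1$, $f$ an equivalent norm and $f(x)=1$;*

*(iii) $\sum_{i=0}^j(-1)^{j-i}\binom jin_i\ge0$ for every $j\in\mathbb N_0$.*

*Proof.* By binomial inversion, (iii) means that (4) holds with $a_j\in\mathbb N_0$. So (i) ⇔ (iii) follows from Theorem 5.1 and Example 4.3. A tower with finite dimensional terms is a diagram, so (i) ⇒ (ii) follows from Theorem 6.1. The implication (ii) ⇒ (i) is clear. □

Thus $(k^2)$, $(2^k)$ and $\big(\binom km\big)_k$ are sequences of dimensions of towers, the last one showing that Corollary 5.2(a) is sharp. No sequence beginning with $0,0,1,2$ is.
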